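\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{remark}[prop]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\large\bf Berry-Ess\'een bounds without ergodicity: efficient drift estimation for
fractional Ornstein-Uhlenbeck processes with a one-sided restoring force}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} Let $B$ be a fractional Brownian motion with any Hurst
parameter $H\in(0,1)$, and let $dX_t=-\theta b(X_t)dt+dB_t$, where the force $b$ acts on the
positive half-line only, as in $b(x)=x^+$. This process has no stationary regime, it is not
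Gaussian, and for $H\neq\frac12$ the Markov theory of null recurrence does not apply to it.
We prove that its additive functionals are deterministic multiples of the running maximum of
$B$, up to a polynomially smaller error. This theorem takes the place of the ergodic theorem.
We deduce that the optimal rate for estimating $\theta$ on $[0,T]$ is $T^{H/2}$, that the
maximum likelihood estimator is efficient, and that its limit law is a normal mixture directed
by $\max_{[0,1]}B$. Bounds of polynomial order in the Kolmogorov distance are obtained for
continuous and for high-frequency discrete observations. The main tool is a decorrelation
inequality for fractional Brownian motion conditioned to stay below a barrier. As a by-product,
$P(\max_{[0,T]}B\le1)\sim cT^{H-1}$ for a constant $c>0$.

\medskip\noindent{\bf Key words:} fractional Ornstein-Uhlenbeck processes, null recurrence,
running maximum, local asymptotic mixed normality, Kolmogorov distance, persistence.}

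\section{Introduction}

Let $B=(B_t,t\ge0)$ be a fractional Brownian motion (fBm) with known Hurst parameter
$H\in(0,1)$. The object of this paper is the solution of
\begin{equation}\label{sde}
X_0=0;\qquad dX_t=-\theta\,b(X_t)\,dt+dB_t,\quad t\ge0,
\end{equation}
where $\theta>0$ is unknown and the known function $b$ satisfies the following assumption.
\begin{itemize}
\item[(A)] $b$ is Lipschitz, $b=0$ on $(-\infty,0]$, $b>0$ on $(0,\infty)$, and for some
$\kappa>0$ we have $b'(x)\ge\kappa(1+x)^{-2}b(x)$ for almost every $x>0$.
\end{itemize}
The basic example is $b(x)=x^+$. Then $X$ moves as a fractional Ornstein-Uhlenbeck process
above zero and as a free fBm below zero. Assumption (A) also covers $\arctan(x^+)$, and every
Lipschitz $b$ which vanishes on $(-\infty,0]$ and has $\inf_{x>0}b'(x)>0$.

The maximum likelihood estimator (MLE) based on $(X_t,t\le T)$ is
\begin{equation}\label{mle}
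\widetilde\theta_T=-\frac1{J_T}\int_0^TQ_t\,dZ_t=\theta-\frac1{J_T}\int_0^TQ_t\,dW_t,
\qquad J_T=\int_0^TQ_t^2\,dt .
\end{equation}
Here $Q$ and $Z$ are fractional transforms of $b(X)$ and $X$, recalled in Section 2, and $W$ is
a Brownian motion. We also study a version $\widehat\theta_n$ which uses only the observations
$X_{i\Delta_n}$, $i=0,\dots,n$.

For the linear drift $b(x)=x$ and $\theta>0$, the MLE was studied by Kleptsyna and Le Breton
\cite{KL}, and the least squares estimator by Hu and Nualart \cite{HN}. Es-Sebaiy \cite{Es}
obtained Berry-Ess\'een bounds for a discretized least squares estimator. Later bounds for
estimators in linear models can be found in \cite{CKL,EC,Dou}. For nonlinear drifts, Tudor and
Viens \cite{TV} proved consistency of the MLE. Under dissipativity assumptions, local asymptotic
normality was proved in \cite{LNT,Chi}, and other estimators were studied in \cite{HNZ,PTV}.
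See \cite{ABP} for a recent account.

Our starting point is a feature which is stressed in \cite{Es}: the bounds there are proved
without the ergodic theorem. The process in \cite{Es} is nevertheless asymptotically stationary,
and the proof needs the normalized denominator of the estimator to approach a constant. What
survives when ergodicity really fails? In the explosive linear case \cite{BEO} the solution is
explicit and Gaussian. For null recurrent Markov models one has the Darling-Kac theorem
\cite{DK,HL}, with statistical applications in \cite{HK} and, for a threshold autoregression
similar to (\ref{sde}), in \cite{GTY}. These results rest on the Markov property. For
(\ref{sde}) with $H\ne\frac12$, neither Gaussian computations nor independent excursions are
available, and we know of no earlier rate of convergence or limit law.

Write $\dK(Y,Y')=\sup_z|P(Y\le z)-P(Y'\le z)|$ for the Kolmogorov distance, and put
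\[
M_t=\max_{0\le s\le t}B_s .
\]
Our first result (Theorem \ref{ratio} and Corollary \ref{occupation}) is that $M$ is the clock
of the process. There are an infinite measure $\pi$ and $\eta>0$ such that
\[
E\Big|\int_0^Tg(X_t)\,dt-\pi(g)M_T\Big|\le CT^{H-\eta}
\]
for every Lipschitz $g$ vanishing near $-\infty$. The same holds for functionals of pieces of
the path. So occupation times have order $T^H$, whereas those of a free fBm have order
$T^{1-H}$ and are governed by its local time. The two orders agree only for $H=\frac12$.

We then show that $J_T$ is close to $IM_T$ for a constant $I>0$ (Theorem \ref{information}),
and that
\[
\dK\big(\sqrt{J_T}(\widetilde\theta_T-\theta),N\big)
+\dK\Big(T^{H/2}(\widetilde\theta_T-\theta),\frac N{\sqrt{IM_1}}\Big)\le CT^{-\delta},
\]
where $N\sim\mathcal N(0,1)$ is independent of $B$ (Theorem \ref{BE}). The same bounds hold for
$\widehat\theta_n$ under a sampling condition of the type used in \cite{Es} (Theorem
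\ref{discrete}), and no estimator is asymptotically better (Theorem \ref{efficiency}). The
exponents $\eta$, $\delta$ depend only on $H$. We do not identify their optimal values or the
optimal sampling condition, and we have no closed form for $I$ when $H\ne\frac12$.

The difficulty is that $X$ feels the drift only when $B$ is close to a record, and this
constrains the whole past of $B$. Proposition \ref{decor} shows that the path near a record is
nevertheless almost independent of the remote past. Its proof combines the synchronous coupling
of Langevin dynamics, used for gradient interfaces by Funaki and Spohn \cite{FS}, with
exponential weights as in \cite{CT,HS}, applied in logarithmic time. The passage from such an
estimate to a ratio limit theorem by second moments is in the spirit of \cite{GPS}. We also use
Molchan's persistence exponent \cite{Mol}, and in return we obtain the exact asymptotics of the
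persistence probability and the existence of fBm conditioned to stay below a level (Corollary
\ref{persistence}). The closest earlier results that we know are the bounds of \cite{Aur,AGP}
and the penalization theorem of \cite{ABK}.

Section 2 collects the facts about fBm that we need. Section 3 treats, in this order, additive
functionals, consistency and rates of convergence.

\section{Preliminaries}

The fBm is the continuous centered Gaussian process with covariance
$R_H(t,s)=\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$. For each $t$, the process
$(B_{t-s}-B_t)_{s\le t}$ is again an fBm. Hence $M_t-B_t$, $M_t$ and $t^HM_1$ have the same law.

Put $\alpha=H-\frac12$. Let $y$ be a function with $y_0=0$ and finite H\"older seminorm
$\|y\|_\sigma$ of some order $\sigma>\alpha^+$. Define
\begin{align}
(\mathcal Zy)_t&=c_H\int_0^ts^\alpha\,d_s\Big(\int_0^s\big(v(s-v)\big)^{-\alpha}dy_v\Big),
\nonumber\\
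(\mathcal Qy)_t&=c_H\Big(t^{-\alpha}y_t
+\alpha\int_0^t\frac{y_t-(t/s)^\alpha y_s}{(t-s)^{1+\alpha}}\,ds\Big),\label{Qdef}
\end{align}
where the integrals in the first line are defined by integration by parts. Direct estimation gives
\begin{equation}\label{holder}
|(\mathcal Zy)_t|+|(\mathcal Qy)_t|\le Ct^{\sigma-\alpha}\|y\|_\sigma .
\end{equation}
For the right constant $c_H>0$, the process $W=\mathcal ZB$ is a standard Brownian motion with
the same filtration as $B$; see \cite{NVV} and \cite[Chapter 5]{Nua}. Moreover
$\mathcal Z(\int_0^\cdot y)=\int_0^\cdot\mathcal Qy$, and
\begin{equation}\label{volterra}
B_t=\int_0^tK_H(t,s)\,dW_s,\qquad\int_0^ty_s\,ds=\int_0^tK_H(t,s)(\mathcal Qy)_s\,ds,
\end{equation}
where $K_H(t,s)=t^\alpha K_H(1,s/t)$ and $|K_H(1,s)|\le C(s(1-s))^{-|\alpha|}$.

The processes in (\ref{mle}) are $Q=\mathcal Q(b(X))$ and $Z=\mathcal ZX$, so that
$dZ=dW-\theta Q\,dt$. Since $J_T<\infty$ almost surely for every $\theta\ge0$, Girsanov's theorem
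\cite[Theorem 7.7]{LS} shows that the laws $P_\theta^T$ of $(X_t,t\le T)$ are equivalent, with
\begin{equation}\label{LR}
\log\frac{dP^T_{\theta'}}{dP^T_\theta}
=-(\theta'-\theta)\int_0^TQ_t\,dW_t-\frac12(\theta'-\theta)^2J_T .
\end{equation}

\begin{theorem}[Molchan \cite{Mol}]\label{molchan}
As $y\downarrow0$, $P(M_1\le y)=y^{(1-H)/H+o(1)}$.
\end{theorem}

The Lamperti transform $U_t=e^{-Ht}B_{e^t}$, $t\in\R$, is stationary, with covariance
\[
\varrho(t)=\cosh(Ht)-\tfrac12|2\sinh(t/2)|^{2H}=O(e^{-h_0|t|}),\qquad h_0=\min(H,1-H).
\]
We write $\widehat f(z)=\int e^{-izt}f(t)dt$ and $\langle\lambda\rangle=1+|\lambda|$. The
function $\widehat\varrho$ is holomorphic for $|\mathrm{Im}\,z|<h_0$.

\begin{lemma}\label{spectral}
For real $\lambda$,
$c\langle\lambda\rangle^{-1-2H}\le\widehat\varrho(\lambda)\le C\langle\lambda\rangle^{-1-2H}$
with $c>0$. For $|\mathrm{Im}\,z|\le h_0/2$,
$|\widehat\varrho\,'(z)|\le C\langle\mathrm{Re}\,z\rangle^{-2-2H}$.
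\end{lemma}

\begin{proof}
Up to a positive constant, $R_H(t,s)$ equals
\[
\int_0^\infty\big[(1-\cos tx)(1-\cos sx)+\sin tx\,\sin sx\big]x^{-1-2H}dx .
\]
The Mellin transforms of $1-\cos x$ and $\sin x$ at $q=-H+i\lambda$ are
$-\Gamma(q)\cos(\pi q/2)$ and $\Gamma(q)\sin(\pi q/2)$. Adding their squared moduli gives the
known formula
\[
\widehat\varrho(z)=c\cosh(\pi z)\,\Gamma(-H+iz)\,\Gamma(-H-iz),
\]
first for real $z$ and then in the strip. This function is even, and positive on $\R$. By
Stirling's formula it equals $c'z^{-1-2H}+O(|z|^{-2-2H})$ as $\mathrm{Re}\,z\to\infty$,
uniformly in the strip. Cauchy's estimate applied to the remainder gives the last claim.
\end{proof}

We use three more classical facts. Gaussian measures are log-concave \cite{Bog}. If $h$ has
Cameron-Martin norm $\|h\|$, then the Cameron-Martin formula and the Cauchy-Schwarz inequality give
\begin{equation}\label{CM}
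P(B\in D)^2\le e^{\|h\|^2}P(B+h\in D)
\end{equation}
for every Borel set $D$. Finally, by Knight's theorem \cite[Theorem V.1.10]{RY}, two orthogonal
continuous local martingales starting from $0$ are, on an enlarged space, two independent
Brownian motions evaluated at their respective brackets.

\section{Asymptotic behavior of the maximum likelihood estimator}

Assumption (A) is in force from now on. The positive constants $c$, $C$ may depend on $H$,
$\theta$, $b$. The exponent $\delta>0$ depends only on $H$ and may decrease from line to line.
The integer $n$ is large, and $x\preceq y$ means that $x\le C_\epsilon n^\epsilon y$ for every
$\epsilon>0$, uniformly in the other variables.

For $v\ge0$ let $X^v$ be the solution started from $0$ at time $v$:
\[
X^v_t=B_t-B_v-A^v_t,\qquad A^v_t=\theta\int_v^tb(X^v_s)\,ds,\qquad t\ge v .
\]
We set $X^v_t=0$ for $t\le v$, and $X=X^0$, $A=A^0$. Until the end of Section 3.1 we also allow
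$\theta=\infty$, which stands for the reflected process: $A_t^v=\max_{[v,t]}B-B_v$. Put
\[
\Lambda_n=1+\sup_{0\le s\le t\le2n}\big(B_t-B_s-\theta b(1)(t-s)\big),
\]
with $\Lambda_n=1$ if $\theta=\infty$.

\begin{lemma}\label{path}
Let $0\le v\le v'\le t\le2n$ and $\lambda=\kappa(1+\Lambda_n)^{-2}$.
\begin{itemize}
\item[(i)] $X^v_t\le\Lambda_n$ and $0\le X^v_t+\max_{[v,t]}B-B_t\le\Lambda_n$. In particular
$0\le M_t-A_t\le\Lambda_n$.
\item[(ii)] The map $B-B_v\mapsto A^v$ is $1$-Lipschitz for the uniform norm on $[v,t]$.
\item[(iii)] $|X^v_t-X^{v'}_t|\le\lambda^{-1}\exp\big(\lambda(\Lambda_n+M_{v'}-B_t)\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\theta=\infty$, then (i) and (ii) are clear, and the left side of (iii) is at most
$(M_{v'}-B_t)^+$. Let $\theta<\infty$, and note that $b$ is nondecreasing.

(i) If $X_t^v>1$, integrate the equation from the last time before $t$ at which $X^v=1$. This
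gives $X^v_t\le\Lambda_n$. The process $A^v$ increases only when $A^v<B-B_v$, so
$A^v_t\le\max_{[v,t]}B-B_v$. Conversely, $B_s-B_v=X^v_s+A^v_s\le\Lambda_n+A^v_t$ for
$s\in[v,t]$.

(ii) Consider two driving paths at uniform distance $d$, with solutions $X,X'$ and drift terms
$A,A'$. Whenever $A-A'>d$ we have $X<X'$, so that $A-A'$ does not increase. Hence $A-A'\le d$,
and we conclude by symmetry.

(iii) On $[v',t]$ the two solutions either coincide or never meet. In the second case call them
$Y>Y'$ and put $D=Y-Y'$. By (A) and (i), $b(Y')\le e^{-\lambda D}b(Y)$. Therefore
$\frac d{ds}\log(e^{\lambda D_s}-1)\le-\lambda\theta b(Y_s)$, and
\[
\lambda D_t\le\exp\Big(\lambda D_{v'}-\lambda\theta\int_{v'}^tb(Y_s)ds\Big)
=\exp\big(\lambda(Y_t-Y'_{v'}-B_t+B_{v'})\big).
\]
By (i), $Y_t\le\Lambda_n$ and $Y'_{v'}\ge B_{v'}-M_{v'}$.
\end{proof}

Introduce the event
\[
\Omega_n=\big\{|B_t-B_s|\le(1+|t-s|)^H\log n\ \text{ for all }s,t\in[0,2n]\big\}.
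\]
Gaussian concentration and a union bound over pairs of unit intervals give
$P(\Omega_n^c)\le Cn^2e^{-c\log^2n}$. The variables that we estimate on $\Omega_n$ all have
moments bounded by powers of $n$. So $\Omega_n^c$ contributes less than any power of $1/n$ to
their moments, and we will not mention this contribution again.

On $\Omega_n$ we have $\Lambda_n\le C(\log n)^{1/(1-H)}$. Theorem \ref{molchan} gives, for
$t\le2n$ and $y,h\ge1$,
\begin{equation}\label{visits}
P(M_t-B_t\le y)\preceq y^{1/H}(1+t)^{H-1},\qquad
P\Big(\max_{[t-h,t]}X>0\Big)\preceq h(1+t)^{H-1}.
\end{equation}
The second bound follows from the first, because on $\Omega_n$ the event in question forces
$M_t-B_t\le\Lambda_n+(1+h)^H\log n$, by Lemma \ref{path}(i).

\begin{lemma}\label{cauchy}
Let $S_j$ be random variables and $c_n$ real numbers. Suppose that
$E|S_j-c_nM_j|\le Kn^{H-\delta}$ for all integers $n\ge n_1$ and $j\in[n,2n]$. Then $c_n$ has a
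limit $c_\infty$, and $E|S_n-c_\infty M_n|\le CKn^{H-\delta}$ for $n\ge n_1$, where $C$ depends
only on $H$ and $\delta$.
\end{lemma}

\begin{proof}
For $j\in[n,2n]$ we have $|c_n-c_j|\,j^HEM_1\le K(n^{H-\delta}+j^{H-\delta})$. Sum these bounds
over dyadic scales.
\end{proof}

The next statement is the key to the paper. It says that a constraint imposed far from the origin
has little effect near the origin, even for a path which is already conditioned to stay below a
barrier.

\begin{prop}\label{decor}
There are $\gamma\in(0,1)$ and $C$, depending only on $H$, with the following property. Let
$0<r\le R/e$, $0\le s_0<R$, $y\in\R$, and
\[
\Gamma=\{B_s\le y\text{ for all }s\in[s_0,R]\},\qquad\Gamma'\in\sigma(B_s,\,s\ge R),\qquad
p=P(\Gamma\cap\Gamma')>0.
\]
Then, for every $F:C([0,r])\to\R$ which is $1$-Lipschitz for the uniform norm,
\[
\big|E[F(B)\mid\Gamma\cap\Gamma']-E[F(B)\mid\Gamma]\big|
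\le Cr^H\Big(\frac rR\Big)^\gamma\sqrt{\log(2/p)} .
\]
\end{prop}

\begin{proof}
By self-similarity we take $R=1$, and we work with the Lamperti transform $U$.

\emph{Step 1: a commutator estimate.} For a finitely supported real measure $\xi$ and a
continuous integrable function $u$, put
\[
\|\xi\|_-^2=\iint\varrho(t-s)\,\xi(ds)\xi(dt)=\frac1{2\pi}\int|\widehat\xi|^2\,\widehat\varrho,
\qquad\|u\|_+^2=\frac1{2\pi}\int\frac{|\widehat u|^2}{\widehat\varrho}.
\]
Then $|\int u\,d\xi|\le\|u\|_+\|\xi\|_-$, and in particular $\|u\|_\infty\le\|u\|_+$. By Lemma
\ref{spectral} we can fix $\gamma\in(0,h_0/2]$ such that
$|\widehat\varrho(\lambda-i\gamma)-\widehat\varrho(\lambda)|\le\frac12\widehat\varrho(\lambda)$
for all real $\lambda$. For $\varrho_\gamma(t)=e^{-\gamma t}\varrho(t)$ this gives
\begin{equation}\label{coercive}
\int(\varrho_\gamma*\xi)\,d\xi\ge\tfrac12\|\xi\|_-^2,\qquad
\|\varrho_\gamma*\xi\|_+\le\tfrac32\|\xi\|_- .
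\end{equation}
Let $\chi$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$, and put
$w(t)=e^{-\gamma t}\chi(t)$. Then
\begin{equation}\label{commute}
w\cdot(\varrho*\xi)=\varrho_\gamma*(w\xi)+\mathcal T\xi,
\end{equation}
where $\mathcal T$ is the operator with kernel
$\tau(t,s)=e^{-\gamma t}(\chi(t)-\chi(s))\varrho(t-s)$.

If $\tau(t,s)\ne0$ then $|t|+|s|\le|t-s|+2$, so $\tau$ decays exponentially in both variables.
With $z=\lambda-i\gamma$, the substitution $s=t-x$ gives
\[
\widehat\tau(\lambda,\lambda'):=\iint e^{-i\lambda t+i\lambda's}\tau(t,s)\,ds\,dt
=\widehat{\chi'}(z-\lambda')\,
\frac{\widehat\varrho(\lambda')-\widehat\varrho(z)}{i(z-\lambda')}.
\]
Since $\chi'$ is smooth with compact support, Lemma \ref{spectral} yields
$|\widehat\tau|\le C_k\langle\lambda-\lambda'\rangle^{-k}\langle\lambda\rangle^{-2-2H}$ for
every $k$. Hence
\[
C_0:=\frac1{4\pi^2}\iint\frac{|\widehat\tau(\lambda,\lambda')|^2}
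{\widehat\varrho(\lambda)\widehat\varrho(\lambda')}\,d\lambda\,d\lambda'
\le C\iint\langle\lambda\rangle^{-2}\langle\lambda-\lambda'\rangle^{-2}d\lambda\,d\lambda'<\infty.
\]
By Bessel's inequality, $\sum_j\|\mathcal Te_j\|_+^2\le C_0$ for every family $(e_j)$ which is
orthonormal for $\|\cdot\|_-$.

Let $S\subset\R$ be finite and let $\Sigma$ be the covariance matrix of $U_S=(U_s)_{s\in S}$. We
identify vectors of $\R^S$ with measures on $S$. Then $\Sigma^{-1}U_S$ is a standard Gaussian
vector for $\|\cdot\|_-$. So $\|\mathcal T\Sigma^{-1}U_S\|_+^2$ is a sum of independent squared
standard normal variables, with nonnegative weights of total mass at most $C_0$. It follows that
$E\exp(\|\mathcal T\Sigma^{-1}U_S\|_+^2/(4C_0))\le\sqrt2$. By Jensen's inequality, for any event $D$
of positive probability,
\begin{equation}\label{HSbound}
E\big[\|\mathcal T\Sigma^{-1}U_S\|_+^2\mid D\big]\le4C_0\log(2/P(D)).
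\end{equation}

\emph{Step 2: a coupling.} Let $\Gamma_S$ be the event $\Gamma$ with the constraint imposed only at
the times $e^s$, $s\in S$. Let $\Gamma'_S$ be an event determined by $(U_s)_{s\in S,\,s\ge0}$, with
$p_S=P(\Gamma_S\cap\Gamma_S')>0$. Put $S_0=S\cap(-\infty,0)$. We claim that there is a coupling
$(V,V')$ of the laws of $U_S$ given $\Gamma_S\cap\Gamma'_S$ and given $\Gamma_S$ such that
\begin{equation}\label{sign}
E[u_s\xi_s]\le0\quad\text{for every }s\in S_0,\qquad
\text{where }u=V-V',\quad\xi=\Sigma^{-1}u .
\end{equation}

Under both laws, the conditional law of the coordinates in $S_0$ given the other coordinates is
the Gaussian one, restricted to the same box $\prod_{s\in S_0}(-\infty,y_s]$, with
$y_s\le\infty$. Both laws are therefore invariant for the dynamics which freezes the coordinates
outside $S_0$ and lets the others follow the reflected Langevin equation \cite{Tan}
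\[
dV_s(t)=-(\Sigma^{-1}V(t))_s\,dt+\sqrt2\,dW_s(t)-dL_s(t),\qquad V_s(t)\le y_s,\qquad s\in S_0 .
\]
Here the $W_s$ are independent Brownian motions, and $L_s$ increases only when $V_s=y_s$.

Start two copies from the two laws and drive them by the same $W_s$. We have $u_s\ge0$ when
$V_s=y_s$, and $u_s\le0$ when $V'_s=y_s$. Hence $\frac12d(u_s^2)\le-u_s\xi_s\,dt$, and
\[
\frac1t\int_0^tE[u_s(t')\xi_s(t')]\,dt'\le\frac{Eu_s(0)^2}{2t}.
\]
The time averages of the joint law have fixed marginals with finite second moments. So they are
tight and $u_s\xi_s$ is uniformly integrable under them. Any limit point as $t\to\infty$ satisfies
(\ref{sign}).

\emph{Step 3: conclusion.} Extend $u$ to $\R$ as $\varrho*\xi$. The weight $w$ vanishes on
$S\setminus S_0$. So (\ref{sign}), (\ref{commute}) and (\ref{coercive}) give
\[
0\ge E\int wu\;d(w\xi)\ge\tfrac12E\|w\xi\|_-^2-E\big[\|w\xi\|_-\|\mathcal T\xi\|_+\big].
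\]
Thus $E\|w\xi\|_-^2\le4E\|\mathcal T\xi\|_+^2$. Using (\ref{commute}) and (\ref{coercive}) again,
and applying (\ref{HSbound}) to $V$ and to $V'$, we obtain
\[
E\|wu\|_\infty^2\le16E\|\mathcal T\xi\|_+^2\le C\log(2/p_S).
\]
For $s\le\log r\le-1$ we have $e^{Hs}|u_s|\le r^{H+\gamma}\|wu\|_\infty$.

Suppose that $\log r\in S$. We have proved the proposition for $\Gamma_S$ and $\Gamma'_S$, with $F$
evaluated at the linear interpolation of $B$ at the times $0$ and $e^s\le r$, $s\in S$. The
constant does not depend on $S$. Now let $S$ increase to a dense set, and choose $\Gamma_S'$ so
that $P(\Gamma'_S\triangle\Gamma')\to0$. Then $\Gamma_S$ decreases to $\Gamma$, the interpolations
converge uniformly to $B$, and dominated convergence ends the proof.
\end{proof}

\subsection{Additive functionals and the running maximum}

For $m\ge1$, let $\mathcal L_m$ be the set of functions $f:C([-m,0])\to\R$ which are $1$-Lipschitz
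for the uniform norm and vanish at every path $x$ with $\max x\le-m$. These sets increase with $m$,
and $|f(x)|\le(m+\max x)^+$ for $f\in\mathcal L_m$. We write $X_{k+\cdot}$ for the path
$(X_{k+s})_{s\le0}$.

\begin{theorem}\label{ratio}
Let $H\in(0,1)$ and $\theta\in(0,\infty]$. There are $\eta=\eta(H)>0$, constants $C$, $n_0$, and a
positive linear functional $\mu$ on the span of $\bigcup_m\mathcal L_m$ such that
\[
E\Big|\sum_{k=1}^nf(X^v_{k+\cdot})-\mu(f)M_n\Big|\le Cn^{H-\eta}
\]
for all $n\ge n_0$, $v\in[0,1]$, $1\le m\le n^\eta$ and $f\in\mathcal L_m$.
\end{theorem}

\begin{proof}
Put $\zeta=\gamma H/8$ and
\[
m=n^\eta,\qquad r=m^{7/H^2},\qquad R=n^{H/2},\qquad\varepsilon=m^{-3-1/H}n^H .
\]
We choose $\eta<\min(H,1-H)$ so small that $r^2m^{4+1/H}\le n^{\zeta/2}$. Let $f\in\mathcal L_m$, let
$j\in[n,2n]$ be an integer, and put $S_j=\sum_{k=1}^jf(X^v_{k+\cdot})$. Below, $\sum'$ denotes a sum
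over the integers $k\in[R,j]$.

\emph{Step 1: localization.} For such $k$ let $\omega^k_s=B_{k-s}-B_k$, which is an fBm on $[0,k]$.
Define
\begin{align*}
\Gamma_k^+&=\{M_k-B_k\le3m\}=\{\omega^k\le3m\text{ on }[0,k]\},\\
\Gamma_k&=\{M_{k-r}-B_k\le-3m\}=\{\omega^k\le-3m\text{ on }[r,k]\}.
\end{align*}
Let $F_k$ and $G_k$ be the variables $f(X^{k-r}_{k+\cdot})$ and $A^{k-r}_k-A^{k-r}_{k-1}$,
truncated to $[-2m,2m]$. By Lemma \ref{path}(ii), $F_k=F(\omega^k)$ and $G_k=G(\omega^k)$ for two
$4$-Lipschitz functions $F$, $G$ on $C([0,r])$. These functions do not depend on $k$, $j$ or $v$.

On $\Omega_n$ we have $\Lambda_n+2\log n\le m$, and $|B_t-B_k|\le m$ for $t\in[k-m,k]$. On this
event the truncations have no effect. By Lemma \ref{path}(i), if $X^v_t>-m$ for some
$t\in[k-m,k]$, then $M_t-B_t\le2m$, and so $\Gamma_k^+$ occurs. By Lemma \ref{path}(iii), if
$\Gamma_k$ occurs, then $|X^v-X^{k-r}|\le1/(2n)$ on $[k-m,k]$. Hence, on $\Omega_n$,
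\begin{equation}\label{local}
\max\Big(\big|f(X^v_{k+\cdot})-1_{\Gamma_k}F_k\big|,\
\big|A_k-A_{k-1}-1_{\Gamma_k}G_k\big|\Big)\le2m\,1_{\Gamma_k^+\setminus\Gamma_k}+\frac1n .
\end{equation}

To bound the probability of $\Gamma_k^+\setminus\Gamma_k$, put
\[
\psi(y)=P\big(B\le3m\text{ on }[0,r],\ B\le y\text{ on }[r,k]\big).
\]
Then $P(\Gamma_k^+)=\psi(3m)$ and $P(\Gamma_k^+\setminus\Gamma_k)=\psi(3m)-\psi(-3m)$. The function
$h=2r^{-H}R_H(\cdot,r)$ is nonnegative, is at least $r^H$ on $[r,\infty)$, and has Cameron-Martin
norm $2$. So (\ref{CM}) gives $\psi(3m-r^H)\ge e^{-4}\psi(3m)^2$. Since $\psi$ is log-concave and
$r^H\ge6m$,
\[
1-\frac{\psi(-3m)}{\psi(3m)}\le\log\frac{\psi(3m)}{\psi(-3m)}
\le\frac{6m}{r^H}\Big(4+\log\frac1{\psi(3m)}\Big).
\]
Distinguishing whether $\psi(3m)\ge n^{-2}$ or not, and using (\ref{visits}), we get
\[
P(\Gamma_k^+\setminus\Gamma_k)\preceq m^{1+1/H}r^{-H}k^{H-1}+n^{-2}.
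\]
Now sum (\ref{local}) over $k$. The indices $k<R$ contribute at most $2mR\le\varepsilon$ on
$\Omega_n$, and $|A_j-M_j|\le\Lambda_n$. As $m^{2+1/H}r^{-H}n^H\le\varepsilon$, we obtain
\begin{equation}\label{step1}
E\Big|S_j-\sum\nolimits'1_{\Gamma_k}F_k\Big|
+E\Big|M_j-\sum\nolimits'1_{\Gamma_k}G_k\Big|\preceq\varepsilon .
\end{equation}
We record three more bounds, in which $L=\sum'1_{\Gamma_k}$:
\begin{equation}\label{apriori}
E|S_j|\preceq m^{1+1/H}n^H,\qquad EL\preceq rn^H,\qquad
\Big\|\sum\nolimits'1_{\Gamma_k}G_k\Big\|_2\le Cn^H .
\end{equation}
The first follows from (\ref{visits}). So does the second, since $M_k-B_k\le(1+r)^H\log n$ on
$\Gamma_k\cap\Omega_n$. The third holds because, on $\Omega_n$, the sum is nonnegative and at most
$A_j+2\le M_j+2$.

\emph{Step 2: decorrelation.} Put $\Gamma=\{B\le-3m\text{ on }[r,R]\}$ and
$\nu_F=E[F(B)\mid\Gamma]$. Let $\Gamma'\in\sigma(\omega^k_s,\,R\le s\le k)$. The event
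$\Gamma_k\cap\Gamma'$ is the intersection of $\Gamma$, read on $\omega^k$, with an event of this
$\sigma$-field. If $P(\Gamma_k\cap\Gamma')\ge n^{-3}$ we apply Proposition \ref{decor}, and otherwise
we use $|F_k-\nu_F|\le4m$. Since $Cr^{H+\gamma}R^{-\gamma}\log n\le n^{-3\zeta}/m$, this gives
\[
\big|E[(F_k-\nu_F)1_{\Gamma_k\cap\Gamma'}]\big|
\le\frac{n^{-3\zeta}}m\,P(\Gamma_k\cap\Gamma')+4mn^{-3}.
\]
By integration over level sets, every bounded variable $Y$ which is measurable for the same
$\sigma$-field satisfies
\begin{equation}\label{almost}
\big|E[(F_k-\nu_F)1_{\Gamma_k}Y]\big|
\le\frac{n^{-3\zeta}}m\,E[1_{\Gamma_k}|Y|]+8mn^{-3}\|Y\|_\infty .
\end{equation}
If $k'\le k-R$, the variable $Y=1_{\Gamma_{k'}}(F_{k'}-\nu_F)$ is allowed in (\ref{almost}),
because it depends only on the increments of $B$ on $[0,k']$.

Let $D_F=\sum'1_{\Gamma_k}(F_k-\nu_F)$. Expand $D_F^2$, bound the terms with $|k-k'|<R$ trivially,
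and apply (\ref{almost}) to the other terms. We find
\[
ED_F^2\le Cm^2R\,EL+8n^{-3\zeta}EL^2+Cm^2/n,
\]
and therefore
\begin{equation}\label{step2}
\|D_F\|_2\le n^{-\zeta}\big(\|L\|_2+n^H\big).
\end{equation}
All this applies to $G$ as well, with $\nu_G$ and $D_G$ defined in the same way.

\emph{Step 3: comparison with $M$.} By (\ref{step1}), $E\sum'1_{\Gamma_k}G_k\ge cn^H$. Taking $Y=1$
in (\ref{almost}) for $G$ gives $(\nu_G+n^{-3\zeta})EL\ge cn^H$. By (\ref{apriori}) it follows
that $\nu_G>0$ and $1/\nu_G\preceq r$. In particular $n^{-\zeta}\le\nu_G/2$. Next, by
(\ref{apriori}) and (\ref{step2}),
\[
\nu_G\|L\|_2\le\Big\|\sum\nolimits'1_{\Gamma_k}G_k\Big\|_2+\|D_G\|_2
\le Cn^H+n^{-\zeta}\|L\|_2 .
\]
Hence $\|L\|_2\preceq rn^H$, and $\|D_F\|_2+\|D_G\|_2\preceq rn^{H-\zeta}\le\varepsilon$. So
(\ref{step1}) becomes
\[
E|S_j-\nu_FL|+E|M_j-\nu_GL|\preceq\varepsilon .
\]
Put $c_n=\nu_F/\nu_G$, which depends neither on $j$ nor on $v$. The last display gives
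$\nu_GEL\ge cn^H$ and, with (\ref{apriori}), $|\nu_F|EL\preceq m^{1+1/H}n^H$. Thus
$|c_n|\preceq m^{1+1/H}$, and
\[
E|S_j-c_nM_j|\preceq(1+|c_n|)\,\varepsilon\preceq m^{-2}n^H .
\]
So $E|S_j-c_nM_j|\le Cn^{H-\eta}$, uniformly in $f\in\mathcal L_{n^\eta}$. Lemma \ref{cauchy} gives
the stated bound with $\mu(f)=\lim c_n$. Since $\mu(f)=\lim ES_n/EM_n$, the functional $\mu$ is
linear and positive.
\end{proof}

\begin{corollary}\label{occupation}
There is a Radon measure $\pi$ on $\R$, of infinite mass, with the following property. For every
$\Delta>0$ and every Lipschitz function $g$ which vanishes near $-\infty$, we have, for $T\ge1$,
\[
E\Big|\int_0^Tg(X_t)dt-\pi(g)M_T\Big|
+E\Big|\Delta\sum_{1\le i\le T/\Delta}g(X_{i\Delta})-\pi(g)M_T\Big|\le C_{g,\Delta}\,T^{H-\eta}.
\]
\end{corollary}

\begin{proof}
For $v\in[0,1]$ put $f_v(x)=g(x_{-v})$. The sums $\sum_kg(X_{k-v})$ and $\sum_kg(X^v_k)$ have the
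same law, so $\mu(f_v)=\mu(f_0)=:\pi(g)$. Integrating Theorem \ref{ratio} over $v$ gives the bound
for the integral, and $v=0$ gives the bound for the sum with $\Delta=1$. A fractional part of $T$
contributes $\preceq1$. The process $\Delta^{-H}X_{\Delta t}$ solves an equation of the same type.
Applying the case $\Delta=1$ to it shows that the sum and the integral differ by $O(T^{H-\eta})$
in $L^1$ for every $\Delta$.

The positive functional $\pi$ defines a Radon measure. Theorem \ref{ratio} gives
\[
\pi((\cdot-a)^+)\le Cn^{-\eta}+Cn^{1-H}E(\Lambda_n-a)^+,
\]
so $\pi((\cdot-a)^+)\to0$ as $a\to\infty$. Hence this measure represents $\pi(g)$ for all $g$ as
in the statement. Finally take $g=\min(1,(\cdot+m)^+)$ with $m=n^\eta$. Since $X\ge B-M$, Theorem
\ref{molchan} gives
\[
E\sum_{k\le n}g(X_k)\ge nP(M_n\le m-1)=m^{(1-H)/H}n^{H+o(1)}.
\]
By Theorem \ref{ratio}, $\pi(\R)=\infty$.
\end{proof}

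Before returning to estimation we note two consequences for the fBm itself. For $H=\frac12$, the
first formula below is L\'evy's description of $M$ as a local time of $M-B$, with $a_H=2$.

\begin{corollary}\label{persistence}
Let $H\in(0,1)$. There is $a_H\in(0,\infty)$ such that, as $T\to\infty$,
\[
E\Big|\int_0^T1_{\{M_t-B_t\le1\}}dt-a_HM_T\Big|=o(T^H),\qquad
P(M_T\le1)\sim Ha_H\,E[M_1]\,T^{H-1}.
\]
Moreover, the law of $B$ given $\{M_T\le1\}$ converges weakly on $C([0,r])$ for every $r>0$.
\end{corollary}

\begin{proof}
Take $\theta=\infty$, so that $X=B-M$ is self-similar. Then
$\pi(g(\lambda^H\cdot))=\lambda^{H-1}\pi(g)$ for $\lambda>0$. Hence
$\pi([-x,\infty))=a_Hx^{(1-H)/H}$ for $x>0$, with $a_H<\infty$, and $a_H>0$ because $\pi\neq0$. As
$\pi$ has no atom at $-1$, the first claim follows from Corollary \ref{occupation} by enclosing the
indicator between two Lipschitz functions.

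Taking expectations gives $\int_0^TP(M_t\le1)dt\sim a_HE[M_1]T^H$. The integrand is monotone, so
the monotone density theorem gives the second claim.

For the third, let $T\le T'\le2T$ and apply Proposition \ref{decor} with $R=T$,
$\Gamma=\{M_T\le1\}$ and $\Gamma'=\{\max_{[T,T']}B\le1\}$. The laws given $\{M_T\le1\}$ and given
$\{M_{T'}\le1\}$ are at Wasserstein distance at most $C_rT^{-\gamma}\sqrt{\log T}$ on $C([0,r])$.
These bounds are summable over dyadic scales, and the Wasserstein space is complete.
\end{proof}

\subsection{Consistency of the MLE}

From now on $\theta<\infty$ and $u=b(X)$, so that $u=0$ on $(-\infty,0]$. By Lemma \ref{path}(i),
on $\Omega_n$,
\begin{equation}\label{mass}
0\le u_t\preceq1,\qquad\int_s^tu_v\,dv\preceq(1+t-s)^H\qquad(s\le t\le2n).
\end{equation}
The process $Q$ depends on the whole past of $X$. For $h\ge1$ we approximate it by
\[
Q^h_t=c_H\Big(h^\alpha u_t-\alpha\int_{1/h}^hu_{t-v}\,v^{-1-\alpha}dv\Big).
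\]

\begin{lemma}\label{truncation}
For $1\le h\le n$,
\[
E\int_0^{2n}(Q_t-Q^h_t)^2dt\preceq h^{-H/2}n^H,\qquad EJ_{2n}\preceq n^H .
\]
\end{lemma}

\begin{proof}
The second bound follows from the first and (\ref{mass}), since $Q^1=c_Hu$. For the first we may
assume $\alpha\ne0$. From (\ref{Qdef}) we get $Q-Q^h=c_H\alpha(q^1-q^2-q^3)$, where
\[
q^1_t=\int_0^{1/h}\frac{u_t-u_{t-v}}{v^{1+\alpha}}dv,\qquad
q^2_t=\int_h^\infty\frac{u_{t-v}}{v^{1+\alpha}}dv,\qquad
q^3_t=\int_0^t\frac{(t/s)^\alpha-1}{(t-s)^{1+\alpha}}\,u_s\,ds .
\]

For $v\le1$ and every $p$, equation (\ref{sde}) gives $\|u_t-u_{t-v}\|_p\preceq v^H$. Hence
$\|q^1_t\|_p\preceq h^{-1/2}$. Also $q^1_t=0$ unless $\max_{[t-1,t]}X>0$. H\"older's inequality
with a large exponent and (\ref{visits}) give $E(q^1_t)^2\preceq h^{-1}(1+t)^{H-1}$, which is enough.

For $x\ge0$ we have
\[
\int_h^\infty v^{-1-\alpha}(v+x)^{-1-\alpha}dv\le C(h+x)^{-\min(2H,H+1/2)}\le C(h+x)^{-3H/2}.
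\]
A dyadic decomposition in $|s-s'|$ and (\ref{mass}) then give, on $\Omega_n$,
\[
\int_0^{2n}(q^2_t)^2dt\le C\int_0^{2n}\!\!\int_0^{2n}
\frac{u_su_{s'}}{(h+|s-s'|)^{3H/2}}\,ds'\,ds\preceq h^{-H/2}n^H .
\]

The kernel of $q^3$ is bounded in absolute value by $C(t^{-1-\alpha}+t^{-1}s^{-\alpha})$ for
$s\le t/2$, and by $Ct^{-1}(t-s)^{-\alpha}$ for $s\ge t/2$. Since $H-\alpha=\frac12$,
(\ref{mass}) gives on $\Omega_n$ that $|q^3_t|\preceq t^{-1/2}$ for $t\ge1$ and
$|q_t^3|\preceq t^{-\alpha}$ for $t\le1$. So $\int_0^{2n}(q^3_t)^2dt\preceq1\le h^{-H/2}n^H$.
\end{proof}

\begin{theorem}\label{information}
Let $H\in(0,1)$ and $\theta>0$. There is a constant $I=I(H,\theta,b)\in(0,\infty)$ such that
\[
E|J_T-IM_T|\le CT^{H-\delta},\qquad T\ge1 .
\]
Moreover $\widetilde\theta_T\to\theta$ almost surely as $T\to\infty$.
\end{theorem}

\begin{proof}
Take $h=n^{\eta/3}$. For a path $x\in C([-h-1,0])$, define $Q^h_t(x)$ as above with $u=b(x)$, and put
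\[
f_h(x)=\int_{-1}^0\min\big(Q^h_t(x)^2,h^2\big)\,dt .
\]
The map $x\mapsto Q^h_t(x)$ is $Ch^{|\alpha|}$-Lipschitz and vanishes on nonpositive paths. So
$h^{-2}f_h\in\mathcal L_{h+1}$ for large $n$. On $\Omega_n$ we have $|Q^h|\le h$, and so
$\sum_{k\le j}f_h(X_{k+\cdot})=\int_0^j(Q^h_t)^2dt$ for integers $j\in[n,2n]$. Theorem \ref{ratio}
gives
\[
E\Big|\int_0^j(Q^h_t)^2dt-\mu(f_h)M_j\Big|\le Ch^2n^{H-\eta}=Cn^{H-\eta/3}.
\]
By Lemma \ref{truncation} and the Cauchy-Schwarz inequality,
\begin{equation}\label{brackets}
E\int_0^{2n}\big|Q_t^2-(Q_t^h)^2\big|\,dt\le Cn^{H-\delta}.
\end{equation}
Lemma \ref{cauchy} now gives the stated bound for integer $T$, with some $I\in[0,\infty)$. It
extends to real $T$ because $J$ and $M$ are nondecreasing.

We prove that $I>0$. Let $n=l^p$, where $l$ is a large integer and $p$ is a fixed integer. Put
$a_k=\int_{k-1}^ku_t\,dt$ for $k\le n$. Divide $\{1,\dots,n\}$ into consecutive blocks of length $l$,
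let $\bar a_k$ be the average of $a$ on the block containing $k$, and put $\phi=a-\bar a$.

Let $\varphi\in\R^n$ be any fixed vector with zero sum on each block. Its partial sums $\Phi_k$
satisfy $|\Phi|\le l|\varphi|$ in Euclidean norm, and
\[
\sum_k\varphi_k(B_k-B_{k-1})=-\sum_k\Phi_k(B_{k+1}-2B_k+B_{k-1}).
\]
The second differences of $B$ have summable covariances, so the variance of this sum is at most
$Cl^2|\varphi|^2$. By the two identities in (\ref{volterra}) and the Cauchy-Schwarz inequality,
$|\sum_k\varphi_ka_k|\le Cl|\varphi|\sqrt{J_n}$. This bound is pathwise, so we may take
$\varphi=\phi$. We obtain
\[
J_n\ge cl^{-2}|\phi|^2=cl^{-2}\big(|a|^2-|\bar a|^2\big).
\]
We have $E\sum_ka_k=EA_n/\theta\ge cn^H$. By (\ref{visits}), $E\#\{k:a_k\ne0\}\preceq n^H$. The
Cauchy-Schwarz inequality thus gives $n^H\preceq E|a|^2$. On the other hand, (\ref{mass}) gives
$E|\bar a|^2\preceq l^{H-1}n^H$, which is smaller by a power of $n$. Hence $n^{H-2/p}\preceq EJ_n$
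for every $p$. If $I$ were $0$ we would have $EJ_n\le Cn^{H-\delta}$, a contradiction for
$p>2/\delta$.

Since $I>0$ and $J$ is nondecreasing, $J_T\to\infty$ almost surely. The strong law for martingales,
applied to (\ref{mle}), gives the consistency.
\end{proof}

In the basic example, consistency can be achieved without letting the sampling step tend to zero.

\begin{prop}
Let $b(x)=x^+$ and fix $\Delta>0$. There is $d_H\in(0,\infty)$, depending only on $H$, such that
\[
\overline\theta_n=\Big(d_H\sum_{i=1}^nX_{i\Delta}^+\Big/\sum_{i=1}^n(X_{i\Delta}^+)^2\Big)^{1/H}
\]
(with $0/0=0$) satisfies $P(|\overline\theta_n-\theta|>n^{-\delta})\le C_\Delta n^{-\delta}$.
\end{prop}

\begin{proof}
By scaling we may take $\Delta=1$. Let $h=n^{\eta/2}$. The function $\min(x^+,h)^2$ is
$2h$-Lipschitz, and it agrees with $(x^+)^2$ along $X$ on $\Omega_n$. Theorem \ref{ratio}, Lemma
\ref{cauchy} and monotone convergence give
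\[
E\Big|\sum_{i\le n}(X_i^+)^2-\pi((x^+)^2)M_n\Big|\le Cn^{H-\eta/2},\qquad\pi((x^+)^2)<\infty .
\]
Corollary \ref{occupation} applies to $x^+$, and $\pi(x^+)=1/\theta$ by Lemma \ref{path}(i). The
process $\theta^HX_{t/\theta}$ solves (\ref{sde}) with parameter $1$. Hence
$\pi((x^+)^2)=d_H\theta^{-1-H}$ for some $d_H>0$. We conclude by using Theorem \ref{molchan} to
bound $M_n$ from below.
\end{proof}

\subsection{Rate of convergence of the MLE}

In this subsection $N\sim\mathcal N(0,1)$ is independent of $B$, and $I$ is the constant of Theorem
\ref{information}.

\begin{theorem}\label{BE}
Let $H\in(0,1)$ and $\theta>0$. There are $\delta=\delta(H)>0$ and $C$ such that, for all $T\ge1$,
\[
\dK\big(\sqrt{J_T}(\widetilde\theta_T-\theta),N\big)
+\dK\Big(T^{H/2}(\widetilde\theta_T-\theta),\frac N{\sqrt{IM_1}}\Big)\le CT^{-\delta}.
\]
\end{theorem}

\begin{proof}
Put $S_T=-T^{-H/2}\int_0^TQ_t\,dW_t$ and $V_T=T^{-H}J_T$. We first construct, on an enlarged space,
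a pair $(N',V)$ with the law of $(N,IM_1)$ such that
\begin{equation}\label{pair}
P\big(|S_T-\sqrt VN'|+|V_T-V|>T^{-\delta}\big)\le CT^{-\delta}.
\end{equation}
The idea is that $Q$ is essentially supported on a sparse set of times, and resampling $W$ on this
set hardly changes $M_T$.

Let $n=\lceil T\rceil$, $h=n^{\eta/3}$ and $\iota_t=1_{\{Q^h_t\ne0\}}$. Let $\overline W$ be a
Brownian motion independent of $W$, and put
\[
Y_t=-T^{-H/2}\int_0^tQ^h_s\,dW_s,\qquad
W'_t=\int_0^t(1-\iota_s)\,dW_s+\int_0^t\iota_s\,d\overline W_s .
\]
Then $W'$ is a Brownian motion orthogonal to $Y$. By Knight's theorem,
$Y_t=W''_{\langle Y\rangle_t}$ for a Brownian motion $W''$ independent of $W'$. Let
$B'_t=\int_0^tK_H(t,s)dW'_s$, which is an fBm, and let $M'$ be its running maximum. Define
\[
V=IT^{-H}M'_T,\qquad N'=W''_V/\sqrt V .
\]
This pair has the required law.

By (\ref{visits}), $\int_0^TE\iota_s\,ds\preceq hT^H$. Fix $q>1$ with $2|\alpha|q<1$, and let $q'$ be
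the conjugate exponent. For $t\le T$, H\"older's inequality and the bounds on $K_H$ give
\[
E(B_t-B'_t)^2=2\int_0^tK_H(t,s)^2E\iota_s\,ds
\preceq T^{2H}\big(hT^{H-1}\big)^{1/q'}\le CT^{2H-2\delta}.
\]
Compare $M_T$ and $M'_T$ on a uniform grid of $k$ points, and use the H\"older continuity of $B$
and $B'$ between the grid points. This gives
\[
E|M_T-M_T'|\le CkT^{H-\delta}+CT^Hk^{-H/2}.
\]
With $k=\lceil T^{\delta/2}\rceil$ and a smaller $\delta$, we get $E|M_T-M'_T|\le CT^{H-\delta}$.
Theorem \ref{information}, (\ref{brackets}) and Lemma \ref{truncation} now yield
\[
E|V_T-V|+E|\langle Y\rangle_T-V|+E(S_T-Y_T)^2\le CT^{-\delta}.
\]
Since $V$ is independent of $W''$,
\[
P\big(|Y_T-W''_V|>T^{-\delta/8}\big)\le P\big(|\langle Y\rangle_T-V|>T^{-\delta/2}\big)
+P\Big(\sup_{|x-V|\le T^{-\delta/2}}|W''_x-W''_V|>T^{-\delta/8}\Big)\le CT^{-\delta/8}.
\]
This proves (\ref{pair}), after decreasing $\delta$.

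The two statistics in the theorem are $S_T/\sqrt{V_T}$ and $S_T/V_T$. Keep the value of $\delta$
from (\ref{pair}). By Theorem \ref{molchan}, we have $V\ge T^{-\delta/8}$ and $|N'|\le T^{\delta/8}$
outside an event of probability at most $CT^{-\delta'}$, with $\delta'=\delta'(H)>0$. Outside this
event and the one in (\ref{pair}), the two statistics are within $CT^{-\delta/2}$ of $N'$ and of
$N'/\sqrt V$ respectively. Both of these variables have bounded densities, because
$E\sqrt V<\infty$. Finally, if $U'$ has a density bounded by $K$, then
\[
\dK(U,U')\le P(|U-U'|>\epsilon)+K\epsilon
\]
for every $U$ and every $\epsilon>0$. The theorem follows.
\end{proof}

We turn to the discrete observations $X_{i\Delta_n}$, $i=0,\dots,n$, and put $T_n=n\Delta_n$. Let
$\overline X$ be their linear interpolation, $\overline Q=\mathcal Q(b(\overline X))$ and
$\overline Z=\mathcal Z\overline X$. With $k_n=\lceil\Delta_n^{-H/8}\rceil$ and $s_j=jT_n/k_n$, define
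\[
\widehat J_n=\frac{T_n}{k_n}\sum_{j=0}^{k_n-1}\overline Q_{s_j}^2,\qquad
\widehat\theta_n=-\frac1{\widehat J_n}\sum_{j=0}^{k_n-1}
\overline Q_{s_j}\big(\overline Z_{s_{j+1}}-\overline Z_{s_j}\big),
\]
and $\widehat\theta_n=0$ if $\widehat J_n=0$. Both quantities can be computed from the data.

\begin{theorem}\label{discrete}
Let $H\in(0,1)$ and $\theta>0$. There are $\beta>1$ and $\delta>0$, depending only on $H$, such that
whenever $n\Delta_n\ge1$ and $n\Delta_n^\beta\le1$,
\[
\dK\Big(\sqrt{\widehat J_n}\,(\widehat\theta_n-\theta),N\Big)
+\dK\Big(T_n^{H/2}(\widehat\theta_n-\theta),\frac N{\sqrt{IM_1}}\Big)\le C(n\Delta_n)^{-\delta}.
\]
\end{theorem}

\begin{proof}
We drop the index $n$ from $T_n$, $\Delta_n$, $k_n$. Fix $\alpha^+<\sigma<\sigma'<H$ with
$\sigma'-\sigma=H/4$, and let $K=\|X\|_{\sigma'}$ on $[0,T]$. By (\ref{sde}) and Lemma
\ref{path}(i), $\|K\|_p\le C_pT^2$ for every $p$.

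The functions $X-\overline X$ and $b(X)-b(\overline X)$ have uniform norm at most
$CK\Delta^{\sigma'}$ and $\sigma'$-seminorm at most $CK$. By interpolation, their $\sigma$-seminorms
are at most $CK\Delta^{H/4}$. So (\ref{holder}) gives, on $[0,T]$,
\begin{equation}\label{d1}
|Q|+|Z|\le CT^2K,\qquad|Q-\overline Q|+|Z-\overline Z|\le CT^2K\Delta^{H/4}.
\end{equation}
Next, $Q_t=t^{-\alpha}(\mathcal Qu_{t\,\cdot})_1$, where $u_{t\,\cdot}$ is the function
$v\mapsto u_{tv}$ on $[0,1]$. For $s\le t$, interpolation gives
$\|u_{t\,\cdot}-u_{s\,\cdot}\|_\sigma\le CKt^\sigma(t-s)^{H/4}$. Using (\ref{holder}) once more,
\begin{equation}\label{d2}
|Q_t-Q_s|\le CT^2K(t-s)^{H/4}.
\end{equation}

By (\ref{d2}), the It\^o isometry and $dZ=dW-\theta Q\,dt$, the integrals $\int_0^TQ\,dZ$ and $J_T$
differ from their left Riemann sums on $(s_j)$ by at most $CT^pk^{-H/4}$ in $L^1$. Here $p$ is an
absolute constant. By (\ref{d1}), replacing $Q$, $Z$ by $\overline Q$, $\overline Z$ in these sums
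costs at most $CT^pk\Delta^{H/4}$ in $L^1$. The total error is at most $CT^p\Delta^{H^2/32}$.

Take $\beta=1+H^2/(32p)$. The condition $n\Delta^\beta\le1$ reads $T\Delta^{\beta-1}\le1$, so the
error is at most $C$. Therefore (\ref{pair}) remains true with
$T^{-H/2}\widehat J_n(\widehat\theta_n-\theta)$ and $T^{-H}\widehat J_n$ in place of $S_T$ and $V_T$.
The proof ends like that of Theorem \ref{BE}.
\end{proof}

Our last result shows that the rate $T^{H/2}$ and the limit law cannot be improved.

\begin{theorem}\label{efficiency}
The family $(P^T_\theta)$ is locally asymptotically mixed normal at each $\theta>0$, with rate
$T^{H/2}$ and random information $IM_1$. Let $\ell$ be bounded, continuous, even and nondecreasing
on $[0,\infty)$. For all estimators $\theta^*_T$ based on $(X_t,t\le T)$,
\[
\lim_{a\to\infty}\liminf_{T\to\infty}\ \sup_{|\theta'-\theta|\le aT^{-H/2}}
E_{\theta'}\,\ell\big(T^{H/2}(\theta_T^*-\theta')\big)\ge E\,\ell\Big(\frac N{\sqrt{IM_1}}\Big).
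\]
Equality holds for $\widetilde\theta_T$. It also holds for $\widehat\theta_n$, along $T=T_n$, if
$n\Delta_n\to\infty$ and $n\Delta_n^\beta\le1$.
\end{theorem}

\begin{proof}
By (\ref{LR}), the log-likelihood ratio at $\theta'=\theta+xT^{-H/2}$ is exactly
$xS_T-\frac12x^2V_T$. By (\ref{pair}), $(S_T,V_T)$ converges in law to $(\sqrt{IM_1}N,IM_1)$, and
$IM_1>0$ almost surely. This is local asymptotic mixed normality. The inequality is then the
local asymptotic minimax theorem for such families \cite{Jeg}.

Both estimators satisfy $T^{H/2}(\theta_T^*-\theta)=S_T/V_T+o_P(1)$ under $P_\theta$. Let
$\theta'=\theta+x_TT^{-H/2}$ with $x_T\to x$. By Le Cam's third lemma, under $P_{\theta'}$ the pair
$(S_T,V_T)$ converges in law to $(\sqrt{IM_1}N+xIM_1,IM_1)$. So $T^{H/2}(\theta^*_T-\theta')$
converges in law to $N/\sqrt{IM_1}$ along every such sequence, which gives equality.
\end{proof}

\begin{remark}
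Take $b(x)=x^+$ and $\Delta_n=n^{-a}$ with $1/\beta\le a<1$. Scaling gives
$I=\theta^{H-2}I_H$, where $I_H$ depends only on $H$, and the optimal rate is $n^{(1-a)H/2}$. The
interval $\widehat\theta_n\pm z\widehat J_n^{-1/2}$ covers $\theta$ with probability
$P(|N|\le z)+O(n^{-(1-a)\delta})$, and its use requires no knowledge of $I_H$. For $H=\frac12$ one
recovers the Markov values $\pi(dx)=2e^{-\theta(x^+)^2}dx$ and $I=\frac12\Gamma(\frac12)\theta^{-3/2}$,
and the rate $T^{1/4}$.
\end{remark}

\end{document}
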